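# Existence and sample complexity of exactly stable contracts in stochastic coalitional games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coalitional games with $N$ agents whose values, including that of the grand coalition, depend on a random parameter with unknown distribution. The distributionally robust (DR) core of such a game can be empty at every positive radius, even when all nearby distributions have a non-empty expected value core. We show that state-contingent contracts remove this obstruction. If every distribution within total variation distance $N\epsilon$ of a given one has a non-empty expected value core, then a single contract is stable for all distributions within distance $\epsilon$. For Euclidean Wasserstein balls and affine values, the factor $N$ improves to $O(\sqrt N)$. We then learn an exactly stable contract from data, assuming only that the values are bounded and that the true distribution is at a positive distance $\rho$ from those with an empty core. For $\rho\le N^{-2}$ and confidence $1-\beta$, the minimax number of samples is $\Theta\big(N(N+\ln(1/\beta))/\rho^2\big)$. The last section gives the matching examples and lower bounds.

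## I. Introduction

The core of a coalitional game consists of the payoff divisions that no group of agents can improve upon by acting alone. When coalitional values are random and agents are risk neutral, the relevant set is the core of the expected game. In applications the distribution is usually known only through samples, so stability has to be established from data.

Pantazis, Franci, Grammatico and Margellos [1] introduced the DR core for this purpose. It contains the fixed allocations that are stable for all distributions in Wasserstein balls around the data. They show that it lies in the expected value core with high confidence, assuming that it is non-empty and that the grand coalition has a deterministic value. The case of a random grand coalition is listed as future work in [2]. Tran et al. [3] learn a point of the expected value core from polynomially many noisy value queries when the game is strictly convex. They also show that, in general, no finite sample suffices when the core is lower-dimensional. Both approaches need one payoff vector that remains stable under perturbations of the distribution.

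We ask whether exact stability can be learned as soon as the data can reveal that the expected value core is non-empty. For fixed allocations the answer is negative. We prove that it is positive for *contracts*, which specify a division for each realization of the uncertainty. Contracts and their ex ante core were defined, for a known distribution, by Ieong and Shoham [4]. Restricted forms appear in [5] and, under ambiguity, in [6]; see the survey [7]. We are not aware of earlier finite-sample guarantees of exact stability for them.

The governing quantity is the distance to the distributions with an empty core, an analogue of Renegar's distance to ill-posedness [8]. Our results are as follows.

1. We prove a distributionally robust Bondareva–Shapley theorem. It loses a factor $N$ in the total variation radius, and a factor $N-1$ is necessary (Section III.A).
2. We construct linear contracts that lose a factor $O(\sqrt N)$ in any Hilbertian seminorm and, simultaneously, $O(N)$ in any other seminorm (Section III.B).
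3. We give one learning rule for all games with bounded values. It needs no convexity, Lipschitz continuity, full-dimensional core or knowledge of $\rho$ (Section IV).
4. The rule is minimax optimal up to a universal constant for $\rho\le N^{-2}$. For each distribution with Hellinger margin below one, its sample size is also within a factor $O(N^4)$ of what is needed merely to certify that the core is non-empty (Section V).

The second result concerns affine decision rules [9]. Earlier work bounds their cost in covering problems by the square root of the number of constraints [10], or characterizes their exactness [11]. Our bound is on the radius and depends only on the number of variables, which matters because a game has $2^N-2$ constraints. It can be viewed as a one-sided counterpart of the Kadec–Snobar theorem [12].

The proofs borrow greedy selection by potentials [13], the volume argument for universal portfolios [14], and the cosine density used with the van Trees inequality [15]. The learning rule combines potential-based online allocation [16] with testing by betting [17]. The lower bound starts from Paninski's perturbations [18].

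## II. Stochastic coalitional games and contracts

### A. Mean stability of contracts

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, and let $\mathcal S$ be the family of non-empty proper coalitions. We write $x(S)=\sum_{i\in S}x_i$ and $Qf=\int f\,dQ$.

**Assumption 1.** The value functions $u_S:\Xi\to\mathbb R$, $S\in\mathcal S\cup\{\mathcal N\}$, are known, bounded and measurable on a measurable space $\Xi$. □

**Definition 1** *(Expected value core).* For a distribution $Q$ on $\Xi$,
$$C_E(Q)=\{x\in\mathbb R^N:\ x(\mathcal N)=Qu_{\mathcal N},\ \ x(S)\ge Qu_S\ \ \forall S\in\mathcal S\}.$$
We call $Q$ *balanced* if $C_E(Q)\neq\emptyset$. □

**Definition 2** *(Stable contract).* A contract is a bounded measurable map $x:\Xi\to\mathbb R^N$ with $\sum_i x_i(\xi)=u_{\mathcal N}(\xi)$ for every $\xi$. It is *stable under* $Q$ if $Qx\in C_E(Q)$. □

The allocations of [1] are the constant contracts. Let $d_{TV}(P,Q)=\sup_U|P(U)-Q(U)|$, let $d_H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$ be the Hellinger distance, and let $d_W$ be the 1-Wasserstein distance. Recall that $d_H^2/2\le d_{TV}\le d_H$.

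**Definition 3** *(Margins).* The margins $\rho(P)$ and $h(P)$ are the distances, in $d_{TV}$ and $d_H$ respectively, from $P$ to the set of unbalanced distributions. Both are capped at $1$. □

The margins are positive whenever $C_E(P)$ has dimension $N-1$. Moreover, if $\Xi$ has diameter $\Delta$ and the DR core of the Wasserstein ball of radius $r$ around $P$ is non-empty, then $\rho(P)\ge\min\{1,r/\Delta\}$. A positive margin is strictly weaker than either condition.

**Example 1.** Let $N=3$ and let $P$ be uniform on $[0,1]^2$. Set $u_{\mathcal N}=2$, $u_{\{3\}}=\xi_1$, $u_{\{1,2\}}=2-\xi_1$, $u_{\{1\}}=2\xi_2$, and all other values to zero. Then $Q$ is balanced exactly when $Q(\xi_1+2\xi_2)\le2$, so $\rho(P)\ge1/6$.

Every point of $C_E(Q)$ has $x_3=Q\xi_1$, so the DR core is empty at every positive radius. Paying a core point of the realized game is also impossible, since that core is empty with probability $1/4$. Yet the contract $(2\xi_2,\ 2-\xi_1-2\xi_2,\ \xi_1)$ is stable under every balanced $Q$. □

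### B. Surplus and balancedness

Let $n=N-1$ and consider the $n$-dimensional space of side payments
$$\mathcal A=\{(z(S))_{S\in\mathcal S}:\ z\in\mathbb R^N,\ z(\mathcal N)=0\}.$$
Put $b_S=\frac{|S|}{N}u_{\mathcal N}-u_S$. We identify a contract with its *surplus* $s_S=\sum_{i\in S}x_i-u_S$. Contracts are then the bounded measurable maps with $s(\xi)\in b(\xi)+\mathcal A$, and stability under $Q$ means $Qs\ge0$. Define
$$\Sigma(v)=(v+\mathcal A)\cap\mathbb R_+^{\mathcal S},\qquad \Lambda=\mathcal A^\perp\cap\mathbb R_+^{\mathcal S},\qquad d_\lambda=\lambda\cdot b .$$
The all-ones vector belongs to $\Lambda$, so $\Sigma(v)$ is compact.

Let $\Lambda_0$ contain one generator of each extreme ray of $\Lambda$. These are the minimal balanced collections. Each is determined by its support, which has at most $N$ elements, so $|\Lambda_0|\le2^{N^2}$. Write $v\succeq w$ if $\lambda\cdot v\ge\lambda\cdot w$ for all $\lambda\in\Lambda_0$.

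**Lemma 1** *(Bondareva–Shapley).* We have $\Sigma(v)\ne\emptyset$ if and only if $v\succeq0$. In particular, $Q$ is balanced if and only if $Qd_\lambda\ge0$ for all $\lambda\in\Lambda_0$. If $v\succeq w$, every point of $\Sigma(w)$ lies coordinatewise below a point of $\Sigma(v)$.

*Proof:* The first claim is Farkas' lemma [19]. For the last, add a point of $\Sigma(v-w)$. ∎

For $v\succeq0$, let $\phi(v)$ be the point of $\Sigma(v)$ of least Euclidean norm. It solves a strictly convex quadratic program with right-hand side $v$, so $\phi$ is continuous.

We call $\tau\in\mathbb R^{\mathcal S}$ a *credit line* if $b(\xi)+\tau\succeq0$ for every $\xi$. Equivalently, $\lambda\cdot\tau\ge-\inf d_\lambda$ for all $\lambda\in\Lambda_0$.

## III. Distributionally robust contracts

### A. Existence under total variation ambiguity

For a bounded function $f$, let $q_f(t)=\inf\{z:P(f>z)\le t\}$, and define the trimmed mean
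$$M_t(f)=\min\{P[\theta f]:\ 0\le\theta\le1,\ P\theta=1-t\}=\int_t^1q_f(z)\,dz .$$
It is superadditive, positively homogeneous and 1-Lipschitz in $L^1(P)$. The total variation ball of radius $t$ consists of the measures $\theta P+tP'$, with $\theta$ as above and $P'$ any distribution. Hence
$$\inf_{d_{TV}(Q,P)\le t}Qf=M_t(f)+t\inf f. \tag{1}$$

**Theorem 1.** Let $0<\epsilon\le1/N$. If every $Q$ with $d_{TV}(Q,P)\le N\epsilon$ is balanced, then one contract is stable under every $Q$ with $d_{TV}(Q,P)\le\epsilon$.

*Proof:* Given a credit line $\tau$, put
$$\sigma(\xi)=\phi(b(\xi)+\tau)\ge0,\qquad g_S(\tau)=M_\epsilon(\sigma_S)-\tau_S .$$
The map $g$ is continuous by bounded convergence.

Fix $\lambda\in\Lambda_0$, and let $\theta_S$ attain $M_\epsilon(\sigma_S)$. The minimum of the $\theta_S$ over the support of $\lambda$ has mean at least $1-N\epsilon$. Scale it down to a function $\theta$ with mean exactly $1-N\epsilon$. Since $\sigma\ge0$ and $\lambda\cdot\sigma=d_\lambda+\lambda\cdot\tau$,
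$$\lambda\cdot g(\tau)\ \ge\ P[\theta d_\lambda]-N\epsilon\,\lambda\cdot\tau\ \ge\ -N\epsilon\,(\inf d_\lambda+\lambda\cdot\tau).$$
The last step uses (1) and the hypothesis. Thus $F(\tau)=\tau+g(\tau)/(N\epsilon)$ is again a credit line.

The credit lines form a non-empty polyhedron, which we write as $\Pi+\{v:v\succeq0\}$ with $\Pi$ a polytope. The correspondence $\tau\mapsto\{\tau'\in\Pi:F(\tau)\succeq\tau'\}$ on $\Pi$ has non-empty convex values and a closed graph. Kakutani's theorem gives $\tau$ with $F(\tau)\succeq\tau$, that is, $g(\tau)\succeq0$.

By Lemma 1 there is $a\in\mathcal A$ with $g(\tau)+a\ge0$. By (1), the contract $s=\sigma-\tau+a$ satisfies $Qs\ge g(\tau)+a\ge0$ throughout the ball of radius $\epsilon$. ∎

### B. Linear contracts and Wasserstein ambiguity

Theorem 1 alone does not give the optimal sample size. We also need contracts whose surplus has small variance. We start with a fact about sections of the cube.

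**Lemma 2.** For every subspace $F\subseteq\mathbb R^T$ there is a random vector $z\in F\cap[-1,1]^T$ such that $\mathbb E\langle w,z\rangle^2\ge|w|^2/\pi^2$ for all $w\in F$.

*Proof:* Assume $F\ne\{0\}$. Let $z$ have density $p$ on $F$, proportional to $\prod_t\cos^2(\pi z_t/2)$ inside the cube and zero outside. The gradient of $p$ is Lipschitz, so integration by parts gives
$$\mathbb E[\langle w,z\rangle\,\partial_w\ln p]=-|w|^2,\qquad \mathbb E(\partial_w\ln p)^2=\frac{\pi^2}{2}\sum_tw_t^2\,\mathbb E\frac1{\cos^2(\pi z_t/2)} .$$
If $w_t\ne0$, the density of $z_t$ is proportional to $\cos^2(\pi y/2)\varphi(y)$ on $[-1,1]$. Here $\varphi$ is even and, by Prékopa's theorem, log-concave. Both factors are non-increasing on $[0,1]$, so Chebyshev's integral inequality yields $\int\cos^2(\pi y/2)\varphi\ge\frac12\int\varphi$. Each relevant expectation in the sum is therefore at most $2$. The Cauchy–Schwarz inequality completes the proof. ∎

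**Theorem 2.** Let $\|\cdot\|_2$ be a Hilbertian seminorm and $\|\cdot\|$ any seminorm on the span of the functions $b_S$. Suppose that $\ell\in\mathbb R^{\mathcal S}$ satisfies
$$\|d_\lambda\|_2\le\lambda\cdot\ell\quad\text{and}\quad\|d_\lambda\|\le\lambda\cdot\ell\qquad\forall\lambda\in\Lambda_0 .$$
Then there are $c\in\Sigma(\ell)$ and a linear map $R$ on $\mathbb R^{\mathcal S}$, with $Rv\in v+\mathcal A$ for all $v$, such that
$$\|(Rb)_S\|_2\le540\sqrt N\,c_S,\qquad\|(Rb)_S\|\le120N\,c_S\qquad\forall S\in\mathcal S .$$

*Proof:* The hypothesis gives $\ell\succeq0$, and it extends to all $\lambda\in\Lambda$ by the triangle inequality. Assume first that $\Sigma=\Sigma(\ell)$ contains a strictly positive vector, so that it has dimension $n$. Choose $a_S\in\mathbb R^n$ with $\mathcal A=\{(a_S\cdot z)_S:z\in\mathbb R^n\}$.

*Step 1: signed combinations.* For $y\ge0$, linear programming duality gives
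$$\omega(y):=\max_{v\in\Sigma}y\cdot v=\min\{\lambda\cdot\ell:\lambda\in\Lambda,\ \lambda\ge y\}.$$
If $g\in\mathcal A^\perp$ and $\lambda\in\Lambda$ satisfies $\lambda\ge|g|$, then $\lambda\pm g\in\Lambda$ and $g\cdot b=\frac12(d_{\lambda+g}-d_{\lambda-g})$. Therefore
$$\max\{\|g\cdot b\|_2,\ \|g\cdot b\|\}\le\omega(|g|)\qquad\forall g\in\mathcal A^\perp. \tag{2}$$

*Step 2: least squares.* Consider a list of pairs $(S_t,y_t)$, $t\le T$, with $y_t>0$. Let $e_S$ denote the coordinate vectors, and put
$$\omega_T=\omega\Big(\sum_ty_te_{S_t}\Big),\qquad H_T=\sum_ty_t^2a_{S_t}a_{S_t}^\top .$$
When $H_T$ is invertible, define the weighted least-squares residual and its sum of squares by
$$(R_Tv)_S=v_S-a_S^\top H_T^{-1}\sum_ty_t^2a_{S_t}v_{S_t},\qquad \mathrm{RSS}_T=\sum_ty_t^2\|(R_Tb)_{S_t}\|_2^2 .$$
Let $G$ be the Gram matrix of the $y_tb_{S_t}$, and let $\Pi_F$ be the orthogonal projection onto $F=\{z:\sum_tz_ty_ta_{S_t}=0\}$. Then $\mathrm{RSS}_T=\operatorname{tr}(\Pi_FG)$. Taking $z$ from Lemma 2 and applying (2), we obtain
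$$\mathrm{RSS}_T\le\pi^2\,\mathbb E\Big\|\sum_tz_ty_tb_{S_t}\Big\|_2^2\le\pi^2\omega_T^2. \tag{3}$$

*Step 3: a greedy list.* Start with $n$ pairs that maximize $\det H_n$ subject to $\omega_n\le n$. The maximum exists and is positive. Given a list of length $T\ge n$, let $f_T(v)=\sum_{n<t\le T}y_tv_{S_t}$. Let $c$ be the mean of the distribution $\nu_T$ on $\Sigma$ with density proportional to $e^{f_T}$. All its coordinates are positive. Put
$$y_S=\frac1{2c_S},\qquad \kappa_S=y_S^2\,a_S^\top H_T^{-1}a_S,$$
and proceed as follows.

- If some $\kappa_S>1$, append $(S,y_S)$. This is a step of the first type.
- Otherwise, if some $y_S\|(R_Tb)_S\|_2>270\sqrt n$, append $(S,y_S)$. This is a step of the second type.
- Otherwise stop.

A non-negative log-concave random variable $Z$ satisfies $\mathbb EZ^j\le j!\,(\mathbb EZ)^j$ [20]. Hence $\int e^{y_Sv_S}d\nu_T\le2$ for every $S$. By induction, the uniform average of $e^{f_T}$ over $\Sigma$ is at most $2^{T-n}$.

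Let $v^*$ maximize $f_T$ on $\Sigma$. Since $f_T\ge0$ there, we have $f_T\ge f_T(v^*)/2$ on $(v^*+\Sigma)/2$, which has relative volume $2^{-n}$. It follows that $f_T(v^*)\le2T\ln2$, and so
$$\omega_T\le n+2T\ln2\le3T. \tag{4}$$
This bound holds whichever coalition is appended at each step.

*Step 4: termination.* Suppose that the list reaches length $T=20n$. By (4), homogeneity and the initial choice, every sublist of length $n$ has determinant at most $60^{2n}\det H_n$. The Cauchy–Binet formula gives
$$\det H_T\le\binom{20n}{n}60^{2n}\det H_n<2^{18n}\det H_n .$$
Appending $(S,y_S)$ multiplies the determinant by $1+\kappa_S$. So fewer than $18n$ steps are of the first type, and more than $n$ are of the second.

By the recursive least-squares identity, appending $(S,y_S)$ increases $\mathrm{RSS}$ by $y_S^2\|(R_Tb)_S\|_2^2/(1+\kappa_S)$. Thus $\mathrm{RSS}_{20n}>270^2n^2/2>\pi^2(60n)^2$, contradicting (3) and (4). The procedure therefore stops at some $T<20n$.

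Take $R=R_T$ and the final $c$. The first bound of the theorem follows from the stopping condition. For the second, write
$$y_S(Rb)_S=\Big(y_Se_S-\sum_tz_ty_te_{S_t}\Big)\cdot b,\qquad z_t=y_Sy_t\,a_S^\top H_T^{-1}a_{S_t}.$$
The vector in parentheses lies in $\mathcal A^\perp$, and $\sum_tz_t^2=\kappa_S\le1$. By (2), and by (4) for the list extended by $(S,y_S)$, we get $y_S\|(Rb)_S\|\le3(T+1)\le60n$.

*Step 5: degenerate cores.* In general, apply the above to $\ell+t\mathbf 1$ and let $t\downarrow0$. The vectors $c$ stay bounded. So do the maps $R$, because a weighted least-squares solution map is a convex combination of the solution maps of the nonsingular square subsystems [21], and these are finitely many. Any limit point satisfies the claim. ∎

The proof uses only the dimension of $\mathcal A$ and the compactness of $\Sigma$, so it applies to any bounded system of linear inequalities. For games, the contract $c+R(b-\ell)$ is a fixed transfer plus a weighted least-squares value of the realized game. In the following corollary only, values and contracts are affine rather than bounded.

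**Corollary 1.** Let $\Xi=\mathbb R^p$, let all values be affine, and let $P$ have a finite mean; for instance, $P$ may be an empirical distribution. Put $\kappa=540\sqrt N$ for the Euclidean norm and $\kappa=120N$ for any other norm. If every $Q$ with $d_W(Q,P)\le\kappa\epsilon$ is balanced, then one affine contract is stable under every $Q$ with $d_W(Q,P)\le\epsilon$.

*Proof:* For affine $f$, the infimum of $Qf$ over the ball of radius $r$ is $Pf-r\operatorname{Lip}(f)$. Apply Theorem 2 with $\ell=Pb$ and the seminorm $\kappa\epsilon\operatorname{Lip}(\cdot)$, which is Hilbertian in the Euclidean case. Take the unused seminorm to be zero. The contract $s=c+R(b-\ell)$ has $Ps_S=c_S\ge\epsilon\operatorname{Lip}(s_S)$. ∎

## IV. Finite-sample guarantees of exact stability

A *rule* observes i.i.d. samples from an unknown $P$, may randomize, and either returns a contract or abstains. Fix $\beta\in(0,1)$ and put
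$$L=N+\ln(1/\beta).$$
Standard concentration inequalities are used as stated in [22].

### A. Games with regular surplus

For $B\ge1$, call a function $f$ *$B$-regular* if $\sup|f|\le B\,Pf$ and $Pf^2\le B(Pf)^2$. If $\hat P$ is the empirical distribution of $k$ samples, Bernstein's inequality gives, for such $f$,
$$\Pr\{|\hat Pf-Pf|>Pf/2\}\le2e^{-k/(11B)}. \tag{5}$$

The contract of Theorem 2 depends on the unknown distribution. The next rule does not estimate this contract and uses only its existence.

**Lemma 3.** There are a universal constant $C_1$ and a rule with $2k$ samples such that:

1. For every $P$, it returns an unstable contract with probability at most $e^{-L}$.
2. If all $d_\lambda$, $\lambda\in\Lambda_0$, are $B$-regular and $k\ge C_1NLB$, it abstains with probability at most $3e^{-L}$.

*Proof:* *The rule.* Let $\hat\ell$ be the empirical mean of $b$ on the first $k$ samples, and abstain if $\Sigma(2\hat\ell)$ is empty. Otherwise draw $J=\lceil2^NL\rceil$ independent *candidates* $v$, uniformly from $\Sigma(2\hat\ell)$ within its affine hull. Put $\eta=36L/k$, and discard $v$ unless $v/(2\eta)$ is a credit line.

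Process each remaining candidate on the second batch $\xi_1,\dots,\xi_k$. For every $S$ with $v_S>0$, set $W_{0,S}=1$. At time $t$, define a contract by
$$s^t(\xi)\in\arg\min\Big\{\sum_{S:v_S>0}\frac{1}{W_{t-1,S}\,(1+\eta s_S/v_S)}\ :\ s\in b(\xi)+\mathcal A,\ \ s\ge-\frac{v}{2\eta}\Big\}.$$
The feasible sets are non-empty, compact and uniformly bounded in $\xi$, and we select the minimizer measurably. Then update
$$W_{t,S}=W_{t-1,S}\,\big(1+\eta s^t_S(\xi_t)/v_S\big).$$
Accept $v$ if all $W_{k,S}\ge e^{4L}$. Return $\bar s=\frac1k\sum_ts^t$ for the first accepted candidate, and abstain if there is none.

*Proof of 1.* If $v_S=0$, then $\bar s_S\ge0$ everywhere. If $v_S>0$, then $s^t$ depends only on earlier samples, and $(1+y)e^{-y}\le1$. Hence
$$W_{t,S}\exp\Big(-\frac{\eta}{v_S}\sum_{j\le t}Ps^j_S\Big)$$
is a non-negative supermartingale starting at $1$. If $v$ is accepted and $P\bar s_S<0$, its final value is at least $e^{4L}$. Markov's inequality and a union bound give an error probability of at most $J2^Ne^{-4L}\le e^{-L}$.

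*Proof of 2.* Let $\ell=Pb$. Apply Theorem 2 with $\|f\|_2^2=\operatorname{Var}_P(f)/B$ and $\|f\|=\sup|f-Pf|/(2B)$. The function $r=R(b-\ell)$ satisfies
$$Pr=0,\qquad Pr_S^2\le540^2NB\,c_S^2,\qquad|r_S|\le240NB\,c_S. \tag{6}$$
For large $C_1$, (5) and $|\Lambda_0|\le2^{N^2}$ give $\ell\preceq2\hat\ell\preceq3\ell$ except with probability $e^{-L}$. On this event, Lemma 1 provides $\hat c\in\Sigma(2\hat\ell)$ with $\hat c\ge c$.

Each candidate falls in $(\hat c+\Sigma(2\hat\ell))/2$ with probability at least $2^{-N}$. So, except with probability $e^{-L}$, some candidate satisfies $v\ge c/2$. Fix such a candidate. By Lemma 1 again, there is $c'\in\Sigma(\ell)$ with $c'\ge v/3$.

Consider the contract $s^*=c'+r$. If $v_S=0$, then $r_S=0$ and $s^*_S\ge0$. Otherwise
$$\eta s^*_S/v_S\ \ge\ Y_S:=\eta\,(1/3+r_S/v_S).$$
Since $\eta\le36/(C_1NB)$, (6) gives $|Y_S|\le1/2$ and $PY_S^2\le\eta/12$ for large $C_1$. Thus $v$ is not discarded, and $s^*(\xi)$ is feasible in every minimization. Moreover,
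$$P\frac1{1+Y_S}\le1-PY_S+2PY_S^2\le1-\frac\eta6 .$$
Comparing $s^t$ with $s^*$ at each step yields
$$\mathbb E\sum_SW_{k,S}^{-1}\le2^N(1-\eta/6)^k\le e^{-5L}.$$
By Markov's inequality, $v$ is accepted except with probability $e^{-L}$. ∎

### B. Arbitrary games

A positive margin gives no control of $B$, because $d_\lambda$ may have rare large positive values. Truncating each $d_\lambda$ separately would destroy its linearity in $\lambda$. We instead use Theorem 1 to truncate the game coalition by coalition.

For $\alpha,\delta\in(0,1/2]$, call $P$ *$(\alpha,\delta)$-robust* if $Q$ is balanced whenever there is $P'$ with $d_{TV}(P',P)\le\delta$ and $d_H(Q,P')\le\alpha$. By the triangle inequality, a distribution with positive margins $\rho$ and $h$ is
$$(\rho/3,\ \rho/3)\text{-robust}\qquad\text{and}\qquad(h/3,\ h^2/18)\text{-robust}. \tag{7}$$

**Lemma 4.** Let $P$ be $(\alpha,\delta)$-robust and let $d=d_\lambda$ with $\lambda\in\Lambda_0$. Suppose that $D=d$ outside an event $U$ with $P(U)\le\delta$. Suppose also that, for some $\mu\ge0$ and $t>0$,
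$$|D|\le\mu/t,\qquad P[|D|1_U]\le\mu,\qquad P[d\,1_{U^c}]\le\mu .$$
Then $PD^2\le(3/t+16/\alpha^2)\mu^2$.

*Proof:* Let $P'=P(\cdot\mid U^c)$ and $V=P'd^2$. We have $PD^2\le V+\mu^2/t$, so we may assume $V>0$, and hence $\mu>0$. Put $\vartheta=\min\{t/\mu,\ \alpha/(2\sqrt V)\}$, and let $Q$ be proportional to $(1-\vartheta d)P'$.

The function $\sqrt{1-\vartheta d}$ is within $\vartheta\sqrt V\le\alpha/2$ of the constant $1$ in $L^2(P')$. Normalization at most doubles this distance, so $d_H(Q,P')\le\alpha$. Hence $Qd\ge0$, that is, $\vartheta V\le P'd\le2\mu$. This gives $V\le\max\{2/t,\,16/\alpha^2\}\mu^2$. ∎

**Theorem 3.** There is a universal constant $C$ with the following property. For every game satisfying Assumption 1, every $K$ and every $\beta\in(0,1)$, there is a rule with $K$ samples such that:

1. For every $P$, it returns a contract that is not stable under $P$ with probability at most $\beta$.
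2. It returns a contract stable under $P$ with probability at least $1-\beta$ whenever
$$K\ \ge\ CN\Big(N+\ln\frac1\beta\Big)\min\Big\{\frac1{\rho(P)^2}+\frac{N^2}{\rho(P)},\ \ \frac{N^2}{h(P)^2}\Big\}. \tag{8}$$

*Proof:* *The rule.* Take $C_1$ from Lemma 3, enlarged if necessary, and put
$$k=\lfloor K/4\rfloor,\qquad\gamma=24C_1NL/k,\qquad\epsilon=48N\gamma .$$
Abstain if $k=0$ or $N\epsilon>1/2$. Hats denote empirical quantities on the current batch.

- *Stage 1 ($k$ samples).* For each $\lambda\in\Lambda_0$, compute $\hat\mu_\lambda=\hat P\min\{d_\lambda,\hat q_{d_\lambda}(\epsilon/2)\}$. Choose the least-norm credit line $\tau\ge0$ with $\epsilon\,\lambda\cdot\tau\le2\hat\mu_\lambda$ for all $\lambda\in\Lambda_0$. Abstain if there is none.
- *Stage 2 ($k$ samples).* Put $\sigma=\phi(b+\tau)$ and $\bar q_S=\hat q_{\sigma_S}(2\gamma)$. Define $\tilde u_S=u_S+(\sigma_S-\bar q_S)_+$ for $S\in\mathcal S$, and $\tilde u_{\mathcal N}=u_{\mathcal N}$.
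- *Stage 3 ($2k$ samples).* Apply Lemma 3 to the game $\tilde u$.

A contract that is stable for $\tilde u$ is stable for $u$. Claim 1 therefore follows from Lemma 3, conditionally on the first two batches.

For Claim 2, take $C$ large. By (7) and (8), $P$ is $(\alpha,\delta)$-robust for a pair with $N\epsilon\le\delta$ and $k\ge128C_1NL/\alpha^2$. Thus
$$B:=12/\gamma+64/\alpha^2\quad\text{satisfies}\quad k\ge C_1NLB .$$
In the analysis we may assume that $P$ is atomless, by adjoining an independent uniform coordinate that the game and the rule ignore. Robustness persists because taking marginals does not increase either distance. We also use the following consequence of the Chernoff bounds, valid for $t<1/2$:
$$\Pr\{q_f(2t)\le\hat q_f(t)\le q_f(t/2)\}\ge1-2e^{-kt/6}. \tag{9}$$

*Analysis of Stage 1.* Fix $\lambda\in\Lambda_0$ and write $d=d_\lambda$, $M_t=M_t(d)$ and $q=q_d$. For $0<t\le\delta$, (1) gives $M_t\ge t\max\{0,-\inf d\}$. Hence $q(t)\ge0$, and $M_t$ is non-increasing on $[0,\delta]$.

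Let $D_t=\min\{d,q(t)\}$ and $\mu_t=PD_t=M_t+tq(t)$. Since $tq(t)\le2(M_{t/2}-M_t)$,
$$M_t\le\mu_t\le2M_{t/2},\qquad|D_t|\le\mu_t/t .$$
Apply Lemma 4 with $\mu=\mu_t$ and an event $U$ of probability $t$ lying between $\{d>q(t)\}$ and $\{d\ge q(t)\}$. It shows that $D_\epsilon$ and $D_{\epsilon/4}$ are $B$-regular.

On the event in (9), we have $\hat PD_\epsilon\le\hat\mu_\lambda\le\hat PD_{\epsilon/4}$. By (5) and a union bound, except with probability $e^{-L}$,
$$\tfrac12M_\epsilon(d_\lambda)\le\hat\mu_\lambda\le3M_{\epsilon/8}(d_\lambda)\qquad\forall\lambda\in\Lambda_0. \tag{10}$$

Let $s^\circ$ be the contract of Theorem 1, and put $\tau^\circ_S=\max\{0,-\inf s^\circ_S\}$. This is a credit line, and (1) gives $\epsilon\tau^\circ_S\le M_\epsilon(s^\circ_S)$. By superadditivity, $\epsilon\,\lambda\cdot\tau^\circ\le M_\epsilon(d_\lambda)$. So on the event (10), Stage 1 does not abstain, and its output satisfies
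$$\epsilon\,\lambda\cdot\tau\le6M_{\epsilon/8}(d_\lambda)\qquad\forall\lambda\in\Lambda_0. \tag{11}$$

*Analysis of Stage 2.* By (9), except with probability $e^{-L}$, there are events $U_S$, $S\in\mathcal S$, with
$$\{\sigma_S>\bar q_S\}\subseteq U_S\subseteq\{\sigma_S\ge\bar q_S\},\qquad\gamma\le P(U_S)\le4\gamma .$$
Fix $\lambda\in\Lambda_0$, and let $U$ be the union of the $U_S$ over its support. Then $P(U)\le\epsilon/12$. In the game $\tilde u$, the function $d_\lambda$ becomes
$$D=\sum_S\lambda_S\min\{\sigma_S,\bar q_S\}-\lambda\cdot\tau ,$$
which equals $d_\lambda$ outside $U$. Put $G_0=P[d_\lambda1_{U^c}]$ and $G_1=P[(D+\lambda\cdot\tau)1_U]$. By (11) and $\sigma\ge0$,
$$G_0\ge M_{P(U)}(d_\lambda)\ge M_{\epsilon/8}(d_\lambda)\ge\frac\epsilon6\,\lambda\cdot\tau,\qquad G_1\ge\gamma\,\lambda\cdot\bar q .$$
Thus $P(U)\,\lambda\cdot\tau\le G_0/2$, and
$$PD=G_0+G_1-P(U)\,\lambda\cdot\tau\ \ge\ G_0/2+G_1 .$$
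It follows that $G_0\le2PD$ and $P[|D|1_U]\le PD$. Since $-\lambda\cdot\tau\le D\le\lambda\cdot\bar q$, we also have $|D|\le PD/\gamma$. Lemma 4 with $\mu=2PD$ and $t=\gamma$ shows that $D$ is $B$-regular.

Hence Lemma 3 applies to $\tilde u$. The total failure probability is at most $6e^{-L}\le\beta$. ∎

## V. Examples and lower bounds

### A. Sharpness of the existence results

All examples use the following *claim games*. Split $\mathcal N$ into a set $I$ of $m\ge2$ claimants and a non-empty set $I'$ of auxiliary agents. Give each $i\in I$ a family $\mathcal F_i$ of at most $2^{|I'|}$ functions, such that $\max_{f\in\mathcal F_i}Qf\ge0$ for every $Q$. Let $u_{\{i\}\cup T}$ run through $\mathcal F_i$ as $T$ runs through the subsets of $I'$. Set $u_I=u_{\mathcal N}=w$ for a constant $w$, and set all other values to zero. Then $C_E(Q)$ is described by
$$x_j=0\ \ (j\in I'),\qquad\sum_{i\in I}x_i=w,\qquad x_i\ge\max_{f\in\mathcal F_i}Qf\ \ (i\in I). \tag{12}$$

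**Example 2** *(The factors $N$ and $\sqrt N$).* Let $m=N-1\ge2$ and $\mathcal F_i=\{\xi_i,-\xi_i\}$, and let $P$ be uniform on $\{\pm e_1,\dots,\pm e_m\}$. A distribution $Q$ is balanced exactly when $\|Q\xi\|_1\le w$.

Moving mass $t\le1/(2m)$ between $e_i$ and $-e_i$, in either direction, gives two distributions with average $P$. A contract stable under both has $Px_i\ge2t$. Stability under all these perturbations therefore requires $w\ge2mt$.

With $\Xi=\{\pm e_i\}$, the perturbations have total variation size $t$, while all distributions within $w/2$ are balanced. So the factor $N$ in Theorem 1 cannot be replaced by any number below $N-1$.

With $\Xi=\mathbb R^m$, the perturbations have Wasserstein size $2t$. All distributions within $w/\sqrt m$ are balanced for the Euclidean norm, and all within $w$ for the $\ell_1$ norm. So both orders in Corollary 1 are optimal. □

**Example 3** *(Theorem 1 has no general Wasserstein analogue).* Let $P$ be uniform on $\Xi=\{0,t,1,1+t\}$ with $0<t<1/2$. Take $N=3$, $m=2$, $w=3/2$ and $\mathcal F_i=\{\pm f_i\}$, where $f_1=(1,-1,1,-1)$ and $f_2=(1,-1,-1,1)$.

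The sum $|Qf_1|+|Qf_2|$ is at most twice the larger of $Q\{0,t\}$ and $Q\{1,1+t\}$. Hence every $Q$ with $d_W(Q,P)\le1/8$ is balanced. The four distributions $(1\pm f_i)P$ are within $t/2$ of $P$. A contract stable under all four would have $Px_1\ge1$ and $Px_2\ge1$, contradicting $w=3/2$. Since $t$ is arbitrary, no finite factor suffices. □

### B. Optimality of the sample size

**Theorem 4.** Let $\beta\le1/32$.

1. Fix any game and any $P$ with $h(P)<1$. Suppose that a rule satisfies Claim 1 of Theorem 3 and returns a contract under $P$ with probability at least $1-\beta$. Then $2Kh(P)^2\ge\ln\frac1{4\beta}$.
2. There are universal constants $c>0$ and $N_0$ such that the following holds for $N\ge N_0$ and $0<r\le1/64$. There is a game with finite $\Xi$ and deterministic $u_{\mathcal N}$ in which any rule that returns a stable contract with probability at least $1-\beta$, under every $P$ with $\rho(P)\ge r$, needs
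$$K\ge c\,N\big(N+\ln(1/\beta)\big)/r^2 .$$

*Proof:* *Claim 1.* Under an unbalanced $Q$, the rule returns a contract with probability at most $\beta$. So $d_{TV}(P^K,Q^K)\ge1-2\beta$, and Le Cam's inequality gives $(1-d_H(P,Q)^2/2)^{2K}\le4\beta$. Let $d_H(P,Q)$ tend to $h(P)$, and use $1-y/2\ge e^{-y}$ on $[0,1]$.

*Claim 2: the games.* We may assume that the rule never abstains. Put $m=\lfloor N/2\rfloor\ge8$, $p=16m$, $\eta=32r$ and $\Xi=I\times\{1,\dots,p\}\times\{\pm1\}$. For $z\in\{\pm1\}^p$ and $\theta\in([-1,1]^p)^I$, define
$$f_{i,z}(i',j,y)=1_{\{i'=i\}}\,yz_j,\qquad P_\theta(i,j,y)=\frac{1+\eta y\theta_{ij}}{2mp}.$$
Then $P_\theta f_{i,z}=\eta\langle z,\theta_i\rangle/(mp)$. Given $\mathcal C\subseteq\{\pm1\}^p$ with $|\mathcal C|\le2^{m-1}$, take the claim game with
$$w=5\eta/8,\qquad\mathcal F_i=\{\eta/(2m)\}\cup\{f_{i,z}:z\in\mathcal C\}.$$

Call $\theta_i$ *quiet* if $\langle z,\theta_i\rangle\le p/2$ for all $z\in\mathcal C$. If at most one $\theta_i$ is not quiet, the claims in (12) total at most $\eta/2+\eta/(2m)\le9\eta/16$. Every sum $\sum_if_i$ with $f_i\in\mathcal F_i$ has oscillation at most $2$. So in this case $\rho(P_\theta)\ge\eta/32=r$.

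Let $\hat x$ be the returned contract, and let $E_i$ be the event $\{P_\theta\hat x_i<\eta/m\}$. We use two consequences of (12).

- (a) If $\theta_i\in\mathcal C$, then $\hat x$ is unstable on $E_i$.
- (b) For any prior under which all $\theta_i$ are quiet, some $i$ has $\Pr(E_i)\ge1/2$.

To see (b), note that a stable contract pays each claimant at least $\eta/(2m)$ in expectation. It can therefore pay $\eta/m$ or more to at most $m/4$ of them, and $\frac34(1-\beta)\ge\frac12$.

*The term $N\ln(1/\beta)$.* Take $\mathcal C=\{z,-z\}$, and apply (b) to $\theta=0$ to obtain $i$. Let $P_\pm$ have $\theta_i=\pm z$ and all other blocks zero. Since $P_0=(P_++P_-)/2$, for one of the signs the event $\{P_\pm\hat x_i<\eta/m\}$ has probability at least $1/4$ under sampling from $P_0$. By (a), it has probability at most $\beta$ under sampling from $P_\pm$. The Cauchy–Schwarz inequality gives
$$\frac1{16}\le\beta\Big(\sum_\xi\frac{P_0(\xi)^2}{P_\pm(\xi)}\Big)^K\le\beta\,e^{2K\eta^2/m}.$$
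Hence $K\ge m\ln(1/\beta)/(10\eta^2)$.

*The term $N^2$.* Let $J=2^{m-1}$. By Hoeffding's inequality and a union bound, there are $2J$ words $z_j^+,z_j^-\in\{\pm1\}^p$ with pairwise inner products at most $p/2$. For signs $\varsigma\in\{\pm1\}^J$, put $\mathcal C=\{z_j^{\varsigma_j}\}_j$ and $\mathcal C'=\{z_j^{-\varsigma_j}\}_j$. All words of $\mathcal C'$ are quiet.

We compare two priors. Under the first, all blocks are independent and uniform on $\mathcal C'$. Under the second, block $i$ is instead uniform on $\mathcal C$.

Let $Z$ be the sample sequence with every observation outside block $i$ replaced by a blank. Its law depends only on $\theta_i$. Its likelihood ratio $\mathcal L_z$ for $\theta_i=z$ against $\theta_i=0$ satisfies $\mathbb E_0\mathcal L_z^2=(1+\eta^2/m)^K$.

Given $Z$, the pair $(\hat x,\theta_{-i})$ is independent of $\theta_i$. Given this pair, $E_i$ says that $\theta_i$ lies in a half-space, possibly empty or the whole space, because $P_\theta\hat x_i$ is affine in $\theta_i$. So for every rule and every $i$, the probabilities of $E_i$ under the two priors differ by at most
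$$\Gamma(\varsigma)=\mathbb E_0\sup_{H}\Big|\frac1J\sum_{j}\varsigma_j\Big(\mathcal L_{z_j^+}1_H(z_j^+)-\mathcal L_{z_j^-}1_H(z_j^-)\Big)\Big|,$$
where $H$ ranges over half-spaces. This quantity depends neither on the rule nor on $i$.

By Sauer's lemma, half-spaces cut the $2J$ words in at most $(2J+1)^{p+1}$ ways. For uniform $\varsigma$, Massart's finite class lemma and Jensen's inequality give
$$\mathbb E_\varsigma\Gamma\le C_2\,m\,\big(e^{K\eta^2/m}/J\big)^{1/2}$$
with $C_2$ universal. Take $K=\lfloor m^2/(2\eta^2)\rfloor$, which also covers rules using fewer samples. For $N\ge N_0$ the right-hand side is at most $1/4$, so we can fix $\varsigma$ with $\Gamma(\varsigma)\le1/4$.

By (b), some $E_i$ has probability at least $1/2$ under the first prior, and hence at least $1/4$ under the second. By (a), the rule then fails with probability at least $1/4>\beta$. So more than $m^2/(2\eta^2)$ samples are needed.

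Choosing the harder of the two games proves the claim. ∎

Claim 1 and Theorem 3 show that a stable contract can be certified from finitely many samples if and only if the margin is positive. For fixed $N$ and $0<h(P)<1$, the required number of samples is of order $\ln(1/\beta)/h(P)^2$, with constants that do not depend on the game or on $P$.

**Corollary 2.** Let $N\ge N_0$, $\beta\le1/32$ and $0<r\le N^{-2}$. Over all $N$-agent games with bounded values and all $P$ with $\rho(P)\ge r$, the minimax number of samples needed to return an exactly stable contract with probability $1-\beta$ is
$$\Theta\left(\frac{N\big(N+\ln(1/\beta)\big)}{r^2}\right).$$

*Proof:* In this range $N^2/r\le1/r^2$. Combine Theorems 3 and 4. ∎

## VI. Conclusion

We have shown that a positive distance from an empty expected value core suffices both for the existence of a distributionally robust contract and for learning an exactly stable one. This covers lower-dimensional cores and random values of the grand coalition. The losses in radius have optimal order, and so does the sample size for small margins.

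Three questions remain open. For $\rho>N^{-2}$, we do not know whether the term $N^2/\rho$ in (8) is needed. For the Hellinger margin, our worst-case upper and lower bounds differ by a factor $N^2$. Finally, the rule uses shared samples and enumerates balanced collections, so the guarantees are statistical only; efficient or distributed versions for structured games are left for future work.

## References

[1] G. Pantazis, B. Franci, S. Grammatico and K. Margellos, "Distributionally robust stability of payoff allocations in stochastic coalitional games," arXiv:2304.01786, 2023.

[2] G. Pantazis, F. Fele, F. Fabiani, S. Grammatico and K. Margellos, "Probably approximately correct stability of allocations in uncertain coalitional games with private sampling," arXiv:2312.08573, 2023.

[3] N. P. Tran, T. A. Ta, S. Shi, D. Mandal, Y. Du and L. Tran-Thanh, "Learning the expected core of strictly convex stochastic cooperative games," arXiv:2402.07067, 2024.

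[4] S. Ieong and Y. Shoham, "Bayesian coalitional games," *Proc. AAAI*, 2008.

[5] J. Suijs, P. Borm, A. De Waegenaere and S. Tijs, "Cooperative games with stochastic payoffs," *European J. Oper. Res.*, vol. 113, 1999.

[6] X. V. Doan and T.-D. Nguyen, "Robust newsvendor games with ambiguity in demand distributions," arXiv:1403.5906, 2014.

[7] M. Grabisch and S. Lorenzini, "Cooperative games with uncertainty: a survey," arXiv:2603.00211, 2026.

[8] J. Renegar, "Some perturbation theory for linear programming," *Math. Program.*, vol. 65, 1994.

[9] A. Ben-Tal, A. Goryashko, E. Guslitzer and A. Nemirovski, "Adjustable robust solutions of uncertain linear programs," *Math. Program.*, vol. 99, 2004.

[10] D. Bertsimas and V. Goyal, "On the power and limitations of affine policies in two-stage adaptive optimization," *Math. Program.*, vol. 134, 2012.

[11] "When is affine recourse universally exact in two-stage robust linear programs?" arXiv:2612.13389, 2026.

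[12] M. I. Kadec and M. G. Snobar, "Some functionals over a compact Minkowski space," *Math. Notes*, vol. 10, 1971.

[13] J. Batson, D. A. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[14] A. Blum and A. Kalai, "Universal portfolios with and without transaction costs," *Machine Learning*, vol. 35, 1999.

[15] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[16] N. R. Devanur, K. Jain, B. Sivan and C. A. Wilkens, "Near optimal online algorithms and fast approximation algorithms for resource allocation problems," *J. ACM*, vol. 66, 2019.

[17] I. Waudby-Smith and A. Ramdas, "Estimating means of bounded random variables by betting," *J. R. Stat. Soc. B*, vol. 86, 2024.

[18] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

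[19] L. S. Shapley, "On balanced sets and cores," *Naval Res. Logist. Quart.*, vol. 14, 1967.

[20] S. Karlin, F. Proschan and R. E. Barlow, "Moment inequalities of Pólya frequency functions," *Pacific J. Math.*, vol. 11, 1961.

[21] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra Appl.*, vol. 139, 1990.

[22] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
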